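# What the Leading Eigenvectors Reveal: Sharp Limits of Spectral Robustness in Correlation Clustering Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of two equal clusters from an $n\times n$ sign matrix. Each entry is correct with probability $1/2+\epsilon$, and an adversary then flips $B$ entries. Chierichetti, Panconesi, Re and Trevisan showed that a spectral algorithm tolerates $B=o(\epsilon^2n^2)$. They conjectured that $O(\epsilon^2n^2)$ flips can make the principal eigenvector uninformative whenever $\epsilon=\omega(n^{-1/2})$.

We prove this conjecture with the sharp constant. More generally, we bound what any algorithm can learn from the $r$ eigenpairs of largest modulus, given with infinite precision. Let $\epsilon=\omega(n^{-1/2})$, $r=o(1/\epsilon)$ and $B=\beta r\epsilon^2n^2$. For $\beta<2$, one of these eigenvectors stays correlated with the clusters. For $\beta>2$, the adversary can make them equal, with high probability, to eigenpairs that are independent of the clusters, provided that $r\le n^{1/5}$ or $\epsilon=\omega((\log n/n)^{1/3})$.

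When $\epsilon=\omega((\log n/n)^{1/3})$ and $r=\omega(\epsilon^{-1/2})$, we determine the best achievable squared correlation. It equals $(1+\sqrt{1-2\beta})/2$ for $\beta<1/2$ and drops to $0$ for $\beta>1/2$. In the same regime, the $r$ algebraically largest eigenpairs give squared correlation $0$ for every $\beta>0$.

## 1 Introduction

Spectral methods summarize a large matrix by a few eigenpairs and then search the summary for latent structure. Their best-known weakness is that a small dense substructure creates a spurious eigenvalue, which can push the informative eigenvector out of first place. The natural remedy is to keep more eigenvectors and to process them with more care.

The usual evidence against spectral methods does not say how far this remedy goes. One exhibits a perturbation after which some leading eigenvector is nearly orthogonal to the truth. This defeats a particular rounding rule, but it does not show that the information has been lost. Indeed, if the characteristic polynomial of a symmetric integer matrix is irreducible, then the Galois conjugates of one exact eigenpair determine the whole matrix. A lower bound for all ways of using the eigenpairs has to control them exactly.

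In this paper we prove such bounds for correlation clustering, and we show that their constants are optimal.

### 1.1 Our Setting

We work in the post-adversarial model of Chierichetti, Panconesi, Re and Trevisan [CPRT22], with two equal clusters. Every pair of items receives a sign telling whether the two items belong together. The sign is correct with probability $1/2+\epsilon$, where $\epsilon=\omega(n^{-1/2})$. An adversary then flips $B$ entries of the resulting matrix.

Semidefinite programming (SDP) misclassifies only $o(n)$ items for every $B=o(\epsilon n^2)$, which is optimal [MMV16, CPRT22]. The spectral algorithm of [CPRT22] does so for $B=o(\epsilon^2n^2)$. For $\epsilon=\Omega((\log n/n)^{1/3})$, the same paper uses $O(\epsilon^2n^2)$ flips to create a large eigenvalue with an uninformative eigenvector. It leaves smaller $\epsilon$ as a conjecture.

Our algorithms receive the $r$ eigenpairs of largest modulus and nothing else. We call these eigenpairs *leading*, and we place no limit on precision or running time. The output is a unit vector, and its *overlap* is its squared correlation with the true labels.

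### 1.2 Our Contribution

Throughout, $\epsilon=\omega(n^{-1/2})$, $1\le r=o(1/\epsilon)$, and $B=\beta r\epsilon^2n^2$ for a constant $\beta>0$. Thus $B=o(\epsilon n^2)$, and the full matrix always permits almost perfect reconstruction. Put
$$\rho(\beta)=\frac{1+\sqrt{1-2\beta}}{2}.$$

**Table 1.** Information carried by the $r$ leading eigenpairs.

| Budget | Result | Further assumptions |
|---|---|---|
| $\beta<1/2$ | overlap $\rho(\beta)$ is achievable | none |
| $\beta<2$ | some leading eigenvector has overlap $\Omega(1/r)$ | none |
| $\beta\le1/2$ | overlap above $\rho(\beta)$ is impossible | $\epsilon=\omega((\log n/n)^{1/3})$ and $r=\omega(\epsilon^{-1/2})$ |
| $\beta>1/2$ | constant overlap is impossible | $\epsilon=\omega((\log n/n)^{1/3})$ and $r=\omega(\epsilon^{-1/2})$ |
| $\beta>2$ | all information can be erased | $r\le n^{1/5}$ or $\epsilon=\omega((\log n/n)^{1/3})$ |

**Erasing the Leading Eigenpairs.** For fixed $r$, constant overlap is possible when $\beta<2$. When $\beta>2$, the adversary can force the leading eigenpairs to coincide, with high probability, with ones drawn independently of the clusters (Theorems 4.1 and 7.1). The case $r=1$ proves the conjecture of [CPRT22]. For the smallest $\epsilon$, the adversary achieves this exact identity with an arbitrarily slowly growing average number of flips per row.

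**The Price of Robustness in Eigenvectors.** Almost perfect reconstruction is possible from $r=\omega(B/(\epsilon n)^2)$ leading eigenpairs. Under the assumptions in the last row of Table 1, nothing can be learned from $0.49B/(\epsilon n)^2$ of them. So each additional eigenpair buys $\Theta(\epsilon^2n^2)$ flips of tolerance.

**A Discontinuous Transition.** Under the assumptions in the third row, the optimal overlap decreases from $1$ to $1/2$ as $\beta$ grows to $1/2$, and then jumps to $0$ (Theorems 4.1 and 6.1). The critical value of $\beta$ is a quarter of the one for fixed $r$. Between the two values the truth is still present in the leading eigenspace, but so are many false clusterings that look exactly like it.

**Negative Eigenvalues Are Necessary.** The informative eigenvalue is positive, and the algorithm of [CPRT22] uses the algebraically largest eigenvalues. Under the assumptions in the third row, the $r$ algebraically largest eigenpairs do not give constant overlap for any $\beta>0$ (Theorem 6.1).

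The lower bounds concern the eigenpairs of the input matrix itself. They do not apply to methods that clean the matrix first or consult it again afterwards. Our matching algorithm solves an SDP, so it measures information and is not meant to be fast.

### 1.3 Roadmap

Section 2 reviews earlier work, and Section 3 fixes the model and the tools. Section 4 proves the positive results. Section 5 shows how to impose exact linear constraints on a sign matrix with few flips. We use this in Section 6 to match the curve $\rho$, and in Section 7 to erase the leading eigenpairs.

## 2 Related Work

**Robust Reconstruction.** Guédon and Vershynin [GV16] analyzed SDPs for community detection through Grothendieck's inequality. Makarychev, Makarychev and Vijayaraghavan [MMV16] handled adversarial edges. In sparse block models, robust algorithms now reach the Kesten–Stigum threshold [DdNS21, MRW24], and for two communities they come arbitrarily close to the optimal accuracy [HHMRS26]. Ivkov and Schramm [IS26] treat dense spiked matrices with a corrupted principal minor.

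All of these algorithms read the entire input. Maximizing a quadratic form over delocalized vectors, as we do in Section 4, is standard in this literature (see the overview in [HHMRS26]). Rounding by sampling an eigenvector of the SDP solution comes from [CPRT22].

**Limitations of Spectral Algorithms.** Zhang [Zha16] discusses the localized eigenvectors caused by small cliques. Stephan and Massoulié [SM19] determine, up to a logarithmic factor, the size of the perturbation needed to give a distance matrix a large eigenvalue whose eigenvector is nearly orthogonal to the informative ones.

The closest work is Section 6 of [CPRT22]. It plants an all-ones block and cancels the row sums outside it, so that the indicator of the block becomes an exact eigenvector. Our Proposition 5.3 develops this idea. The cancellation costs about $n\sqrt{\epsilon n}$ flips, which exceeds $\epsilon^2n^2$ below $\epsilon=n^{-1/3}$, and Section 7 therefore needs a different construction. These earlier examples do not bound what arbitrary algorithms can learn from $r$ eigenpairs.

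**Equitable Partitions and Prescribed Margins.** Equitable partitions are a classical source of exact eigenvectors [GR01], and they have been used for quiet planting [BBKMW21]. Our rounding lemma follows the flow arguments for matrices with prescribed margins, and their symmetric versions [FF62, FHM65].

## 3 Preliminaries

Let $n$ be even, and let $x\in\{\pm1\}^n$ be uniform among the *balanced* vectors, those whose coordinates sum to zero. Put $\hat x=x/\sqrt n$ and $M=xx^T$. The symmetric matrix $M'$ is obtained by flipping each entry of $M$ on or above the diagonal independently with probability $1/2-\epsilon$.

**The Adversary.** It sees $x$ and $M'$ and may use randomness. It outputs a symmetric sign matrix $M''$ that differs from $M'$ in at most $B$ of the $n^2$ entries. Our adversaries succeed within budget with probability $1-o(1)$, abbreviated w.h.p. Otherwise they change nothing.

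**The Algorithm.** For a symmetric matrix $Y$ with orthonormal eigenvectors $u_a$ and eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$, let
$$[Y]_r=\sum_{a\le r}\lambda_au_au_a^T,$$
with ties broken arbitrarily. Define $[Y]_r^+$ in the same way from the $r$ algebraically largest eigenvalues. The algorithm receives $[M'']_r$, so a repeated eigenvalue comes with its eigenspace and no preferred basis. It outputs a unit vector $y$, whose overlap is $\langle y,\hat x\rangle^2$.

We always assume
$$\epsilon=\omega(n^{-1/2}),\qquad 1\le r=o(1/\epsilon),\qquad B=\beta r\epsilon^2n^2, \tag{1}$$
and we write
$$\theta=2\epsilon n,\qquad \psi=\theta/\sqrt n,\qquad \tau=\sqrt{\beta/2}.$$
Then $\mathbb E[M'\mid x]=2\epsilon M=\theta\hat x\hat x^T$ and $B=\tau^2r\theta^2/2$. Moreover $\epsilon\to0$, $\psi\to\infty$, $r\theta=o(n)$ and $r=o(\sqrt n)$. Some results also assume
$$\epsilon=\omega\big((\log n/n)^{1/3}\big),\qquad r=\omega(\epsilon^{-1/2}). \tag{2}$$

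### 3.1 The Technical Toolkit

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute entries. The $a$-th singular value is $\sigma_a$, and $\mathbf 1_C$ is the indicator vector of $C$. Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use the following facts.

* A matrix of dimensions at most $n$ with independent, centered, uniformly bounded entries has norm $O(\sqrt n)$, in expectation and w.h.p. The same holds for symmetric matrices [Tao12].
* (Weyl, Ky Fan) We have $\sigma_{a+b-1}(X+Y)\le\sigma_a(X)+\sigma_b(Y)$, and $\sum_{a\le r}\sigma_a$ is a norm.
* (Schur's test) $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum.
* (Contraction, [LT91, Theorem 4.12]) Let $\varsigma_i$ be independent uniform signs, and let $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$. Over any bounded set of vectors $q$, we have $\mathbb E\sup_q|\sum_i\varsigma_i\phi_i(q_i)|\le2\,\mathbb E\sup_q|\sum_i\varsigma_iq_i|$.

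Independent uniform signs are balanced with probability $\Omega(n^{-1/2})$. Hence, by Hoeffding's inequality, every $u$ independent of $x$ satisfies
$$|\langle x,u\rangle|=O(\|u\|\sqrt{\log n})\quad\text{with probability at least }1-n^{-10}. \tag{3}$$

**Lemma 3.1.** *Let $A$ and $Y$ be symmetric matrices that agree on the range of $A$, and let $A\succeq0$ have rank $r$. If $\sigma_{r+1}(Y)<\sigma_r(A)$, then $[Y]_r=A$. If the $(r+1)$-th algebraically largest eigenvalue of $Y$ is below $\sigma_r(A)$, then $[Y]_r^+=A$.*

*Proof.* The $r$ nonzero eigenpairs of $A$ are eigenpairs of $Y$. By hypothesis, at most $r$ eigenvalues of $Y$ reach $\sigma_r(A)$, in modulus or in value respectively. ∎

## 4 Reconstruction from the Leading Eigenpairs

### 4.1 Proof Strategy

We first show that $B$ flips cannot create $r$ eigenvalues of modulus above $(\tau+o(1))\theta$. The Frobenius bound of [CPRT22] would lose a factor $\sqrt2$ here. We recover that factor from the fact that half of the entries already have the sign the adversary wants.

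It follows that the truncated matrix is the signal, plus a sparse matrix, plus an error of norm $(\tau+o(1))\theta$. Delocalized vectors do not feel the sparse part.

### 4.2 Our Algorithm

**Algorithm 1.** Input: $F=[M'']_r$.

1. Set $K=(r\epsilon)^{-1/2}$.
2. Up to additive error $1$, maximize $\langle F,X\rangle$ subject to $X\succeq0$, $\operatorname{tr}X=1$, and $X_{ii}\le K/n$ for all $i$.
3. Output a vector from an orthonormal eigenbasis of $X$, chosen with probability equal to its eigenvalue.

**Theorem 4.1.** *Under (1), the following hold against every adversary.*

*(a) If $\beta<2$, then w.h.p. one of the $r$ leading eigenvectors of $M''$ has overlap at least $\big(\frac{1-\tau}{1+\tau}-o(1)\big)/r$.*

*(b) If $\beta<1/2$, then Algorithm 1 has expected overlap at least $\rho(\beta)-o(1)$.*

*(c) If the budget is $o(r\epsilon^2n^2)$, then w.h.p. the signs of its output misclassify $o(n)$ items, up to exchanging the clusters.*

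For comparison, the projection of $\hat x$ on an $r$-dimensional subspace independent of $x$ has expected squared norm at most $r/(n-1)=o(1/r)$. So part (a) rules out erasure for $\beta<2$.

Write $W=M'-2\epsilon M$ and $E=M''-M'$.

**Lemma 4.2.** *W.h.p., every choice of the adversary satisfies $\sum_{a\le r}\sigma_a(E)\le(\tau+o(1))r\theta$.*

*Proof.* The sum equals $\langle E,Q\rangle$ for some $Q=\sum_{a\le r}\pm q_aq_a^T$ with orthonormal $q_a$. Every matrix of this form has $\|Q\|_F^2=r$ and nuclear norm $r$.

Put $t=\sqrt{r/(8B)}$ and $\phi(q)=\operatorname{sgn}(q)\max(|q|-t,0)$, so that $|\phi(q)|\le q^2/(4t)$. At a flipped entry,
$$E_{ij}Q_{ij}=-2M'_{ij}Q_{ij}\le2t+\big(|\phi(Q_{ij})|-M'_{ij}\phi(Q_{ij})\big).$$
The bracket is nonnegative at every entry. Applying $\phi$ entrywise and summing, we get
$$\langle E,Q\rangle\le2tB+(1+2\epsilon)\frac r{4t}+|\langle W,\phi(Q)\rangle|=(1+\epsilon)\tau r\theta+|\langle W,\phi(Q)\rangle|.$$

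Now symmetrize, and apply contraction to the maps $q\mapsto W_{ij}\phi(q)/2$. This gives
$$\mathbb E\sup_Q|\langle W,\phi(Q)\rangle|=O\Big(\mathbb E\sup_Q\Big|\sum_{i\le j}\varsigma_{ij}Q_{ij}\Big|\Big)=O(r\sqrt n),$$
where the last step is the duality between the nuclear and operator norms. Since $\sqrt n=o(\theta)$, Markov's inequality completes the proof. ∎

The next lemma is the two-dimensional case of the $\sin2\Theta$ theorem of Davis and Kahan [DK70].

**Lemma 4.3.** *Let $C=e_1e_1^T+R$ be a symmetric $2\times2$ matrix with $\|R\|\le s<1/2$. Its eigenvalues differ by at least $1-2s$, and its top unit eigenvector $c$ satisfies $c_1^2\ge(1+\sqrt{1-4s^2})/2$.*

*Proof.* The gap follows from Weyl's inequality. With $c^\perp=(-c_2,c_1)$, we have $0=c^TCc^\perp=-c_1c_2+c^TRc^\perp$. Hence $c_1^2(1-c_1^2)\le s^2$, which confines $c_1^2$ to two disjoint intervals. Along the path $e_1e_1^T+tR$, $0\le t\le1$, the value $c_1^2$ is continuous and starts at $1$. So it stays in the upper interval. ∎

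*Proof of Theorem 4.1.* W.h.p., $\sigma_{r+1}(M'')\le\sigma_r(E)+\|W\|\le(\tau+o(1))\theta$. Therefore
$$F=\theta\hat x\hat x^T+E+R,\qquad\|R\|\le(\tau+o(1))\theta. \tag{4}$$
Every feasible $X$, including $\hat x\hat x^T$, has entries of modulus at most $K/n$. So
$$|\langle E,X\rangle|\le2BK/n=\beta\sqrt{r\epsilon}\,\theta=o(\theta). \tag{5}$$

(a) By (4) and (5), $\sum_{a\le r}\lambda_a\langle u_a,\hat x\rangle^2\ge(1-\tau-o(1))\theta$. By Lemma 4.2, $\sum_{a\le r}|\lambda_a|\le(1+\tau+o(1))r\theta$. Dividing gives the claim.

(b) Given the computed solution $X$, the expected overlap is $p=\hat x^TX\hat x$. Suppose that $p<\rho(\beta)-\delta$ for a constant $\delta>0$. Write $X=VV^T$ and
$$V=\sqrt p\,V_1+\sqrt{1-p}\,V_2,$$
where $\|V_1\|_F=\|V_2\|_F=1$, $V_1=\hat xg^T$ for a unit vector $g$, and $\hat x^TV_2=0$.

Apply Lemma 4.3 to the matrix $C_{ab}=\langle V_a,(\hat x\hat x^T+R/\theta)V_b\rangle$. For large $n$, its top eigenvector satisfies $c_1^2\ge p+\delta/2$. Put $\kappa=c_2/\sqrt{1-p}$, so that $\kappa^2\le1-\delta/2$, and let
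$$V'=c_1V_1+c_2V_2=\kappa V+(c_1-\kappa\sqrt p)V_1.$$
The rows of $V'$ have norm at most $(|\kappa|\sqrt K+2)/\sqrt n$. Since $K\to\infty$, the matrix $V'V'^T$ is feasible.

The sine of the angle between $c$ and $(\sqrt p,\sqrt{1-p})$ is at least $|c_1^2-p|\ge\delta/2$. By the eigenvalue gap and (5), $V'V'^T$ improves the objective by at least $(1-2\tau)\delta^2\theta/4-o(\theta)$. This contradicts the choice of $X$.

(c) Part (b) applies with every small $\beta$, so the overlap tends to $1$ in probability. Each misclassified item contributes at least $1/n$ to $\|y\mp\hat x\|^2$. ∎

## 5 Imposing Exact Constraints with Few Flips

Our adversaries work in two stages. They spend almost all of their flips on moving the mean of the matrix. They then use a negligible number of flips to make certain linear equations hold exactly.

**Lemma 5.1.** *Let $N$ be symmetric with entries in $[-1,1]$ and $\|N-2\epsilon M\|_1=O(r\theta^2)$. It may depend on $x$ and on the adversary's coins, but not on the noise. The adversary can turn $M'$ into a symmetric sign matrix $Y$ that, given $x$ and $N$, has mean $N$ and independent entries on and above the diagonal. W.h.p. this takes $\frac12\|N-2\epsilon M\|_1+o(r\theta^2)$ flips. Entries with $N_{ij}=2\epsilon M_{ij}$ are untouched.*

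*Proof.* To raise the mean of a sign from $a$ to $a'$, flip a $-1$ with probability $(a'-a)/(1-a)$. A flip then occurs with probability $(a'-a)/2$. Lowering a mean is symmetric. The total is concentrated by Chebyshev's inequality. ∎

We call the parts of a partition *cells*, and products of two cells *blocks*.

**Lemma 5.2.** *Let $Y$ be a symmetric sign matrix whose index set is partitioned into cells. For each index $i$ and cell $C$, let $d(i,C)\equiv|C|\pmod2$ be an integer. Suppose that, for all cells $C,C'$,*
$$\sum_{i\in C'}d(i,C)=\sum_{j\in C}d(j,C').$$
*Suppose also that each unordered pair $\{C,C'\}$ has numbers $|\nu|\le1-\eta$ and $0<\xi\le\eta/6$ with the following property. For every $i\in C'$, both $d(i,C)/|C|$ and $(Y\mathbf 1_C)_i/|C|$ are within $\xi$ of $\nu$, and the same holds with $C$ and $C'$ exchanged.*

*Then there is a symmetric sign matrix $Y'$ with $(Y'\mathbf 1_C)_i=d(i,C)$ for all $i$ and $C$. For $i\in C'$, it differs from $Y$ in at most $12\xi|C|/\eta+5$ positions of $\{i\}\times C$.*

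*Proof.* Fix a block $C'\times C$ and put $\delta=6\xi/\eta\le1$. Define $a_i$ for the rows by
$$(1-\delta)\frac{(Y\mathbf 1_C)_i}{|C|}+\delta a_i=\frac{d(i,C)}{|C|},$$
and define $b_j$ for the columns likewise. These numbers are within $2\xi/\delta=\eta/3$ of $\nu$, and the two families have the same average $\bar a$. Hence
$$P_{ij}=(1-\delta)Y_{ij}+\delta(a_i+b_j-\bar a)$$
lies in $[-1,1]$ and has the required row and column sums.

Draw an arc from row $i$ to column $j$ if $Y_{ij}=-1$, and the reverse arc otherwise. Give it flow $|P_{ij}-Y_{ij}|/2\le\delta$. By the parity assumption, the net outflow at each node is an integer.

By the integrality theorem for flows with node capacities [FF62], there is a $0/1$ flow with the same net outflows, in which the total outflow of each node is at most the ceiling of its former value. Flip the entries that carry this flow. The resulting block $Y^*$ has the required sums, with at most $\delta|C|+2$ flips per row and $\delta|C'|+2$ per column. If $C\ne C'$, use $Y^*$ and its transpose.

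If $C=C'$, then $(Y^*+Y^{*T})/2$ has the required row sums, entries in $\{0,\pm1\}$, and a nonzero diagonal. By parity, its zeros form a graph with even degrees. Replace the zeros by alternating signs along an Euler tour of each component. An odd tour gives its first vertex two equal signs. Choose them equal to the diagonal entry of that vertex, and then flip the diagonal entry. All row sums are preserved, and each row has at most $2(\delta|C|+2)+1$ flips. ∎

**Proposition 5.3.** *Assume (1) and (2), and fix $\eta>0$. Let $N$ be as in Lemma 5.1. Take a partition of $[n]$, also chosen independently of the noise, into $O(r)$ cells of size $\Theta(\theta)$ and $O(1)$ further cells of size $\Omega(\theta)$, all of even size.*

*Let $\bar N$ be symmetric and constant on blocks, with entries of modulus at most $1-\eta$. Suppose that for every cell $C$ the vector $\bar N\mathbf 1_C$ has even integer entries, and $\|(N-\bar N)\mathbf 1_C\|_\infty=O(\sqrt{|C|\log n})$.*

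*Then w.h.p. the adversary can achieve*
$$M''\mathbf 1_C=\bar N\mathbf 1_C\ \text{ for all cells }C,\qquad\|M''-N\|=o(\theta),$$
*with $\frac12\|N-2\epsilon M\|_1+o(r\theta^2)$ flips.*

*Proof.* Take $Y$ from Lemma 5.1. W.h.p. $\|Y-N\|=O(\sqrt n)$. By Hoeffding's inequality, Lemma 5.2 applies w.h.p. with
$$d(i,C)=(\bar N\mathbf 1_C)_i,\qquad\xi=O\Big(\sqrt{\log n/\min(|C|,|C'|)}\Big).$$
Each row receives $O(n\sqrt{\log n/\theta}+r)$ further flips. This is $o(\theta)$, because (2) gives $\theta^3=\omega(n^2\log n)$. Schur's test then yields the norm bound.

The first group of cells has $O(r\theta)$ rows, so $o(r\theta^2)$ of these flips touch it. The remaining blocks receive $O(n^{3/2}\sqrt{\log n})$ flips. By (2), this is $o(\epsilon^{3/2}n^2)$, and hence $o(r\theta^2)$. ∎

## 6 The Optimal Overlap

**Theorem 6.1.** *Assume (1) and (2), and fix $\delta>0$. In each of the following cases, there is an adversary against which every algorithm has at most the stated expected overlap, for large $n$.*

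*(I) For $\beta\le1/2$ and input $[M'']_r$: at most $\rho(\beta)+\delta$.*

*(II) For $\beta>1/2$ and input $[M'']_r$: at most $\delta$.*

*(III) For any $\beta>0$ and input $[M'']_r^+$: at most $\delta$.*

### 6.1 Proof Strategy

We build $m$ candidate clusterings and a single rank-$r$ matrix $A$ that can be made the leading part of the input, whichever candidate is true. A constant number of the eigenvectors of $A$ describe the candidates symmetrically. The evidence for the true candidate is confined to a residual matrix whose relevant eigenvalues are below $\tau\theta$. The other eigenvectors of $A$ are decoys, which keep this residual out of the first $r$ positions.

### 6.2 The Construction

**Constants.** Fix an integer $m\ge2$. Choose a rational $\nu\in[0,1)$, with denominator $D$, and numbers $c,\tau_0$ as follows.

| Case | $\nu$ | $c$ | $\tau_0$ |
|---|---|---|---|
| I | $\nu^2>\rho(\beta)$ | $1$ | $\nu\sqrt{1-\nu^2}$ |
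| II | $0$ | $1/2$ | $1/2$ |
| III | $0$ | $1$ | $0$ |

In each case $\tau_0<\tau$. In Case I this holds because $\rho(1-\rho)=\tau^2$ and $\rho\ge1/2$. Choose $\eta\in(0,1/4)$ and an integer $h\ge5$ such that $\gamma=2/(h\tau)$ satisfies
$$\gamma\le1/4,\qquad(1+\gamma)\tau_0<(1-2\eta)\tau. \tag{6}$$

**Scales.** Let $p\sim\tau\theta/2$ be an even integer, and let $k=\lfloor(4\epsilon)^{-1/2}\rfloor$. Let $\alpha$ be a multiple of $4D^2/p$ nearest to $2\epsilon$. Let $\chi$ be a multiple of $2/p$ nearest to $1-2\eta$. Since $\epsilon p\to\infty$, we have $\alpha\sim2\epsilon$ and $\alpha k^2\to1/2$.

**Candidates.** Let $n'$ be the second largest multiple of $2hpk(2D)^m$ that is at most $n$. Then $n-n'=\Theta(\sqrt\epsilon\,n)$. Label $n'$ of the items by patterns $(z,x_1,\dots,x_m)\in\{\pm1\}^{m+1}$, giving each pattern to exactly
$$\frac{n'}2\prod_{l=1}^m\frac{1+\nu zx_l}2$$
items. This number is $\Theta(n)$ and is a multiple of $p$.

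Regard $z,x_1,\dots,x_m$ as vectors that vanish on the unlabelled items. The vectors
$$y_0=\nu z,\qquad y_l=x_l-\nu z\quad(1\le l\le m)$$
are orthogonal, with $\|y_0\|^2=\nu^2n'$ and $\|y_l\|^2=(1-\nu^2)n'$ for $l\ge1$. Extend each $x_l$ to a balanced sign vector $\bar x_l$, using the same balanced assignment on the unlabelled items. These are the candidates.

**Planted Sets.** Choose disjoint sets $S_0,\dots,S_m$ of size $2hp$, and $S_{m+1},\dots,S_{r-1}$ of size $2p$. Take half of each set from the all-plus pattern and half from the all-minus pattern. There is room for this because $r\theta=o(n)$. Every $\mathbf 1_{S_a}$ is orthogonal to every $y_l$.

For $0\le l\le m$, put
$$k_l=\frac{\|y_l\|^2}{2hpk},\qquad v_l=y_l+k\mathbf 1_{S_l},\qquad y'_l=y_l-k_l\mathbf 1_{S_l}.$$
Each $k_l$ is an integer, and $k_l/k\le\gamma+o(1)$. The vectors $v_l$, the vectors $y'_l$, and the indicators $\mathbf 1_{S_a}$ with $a>m$ are pairwise orthogonal. Also, $\|y'_l\|^2=(1+k_l/k)\|y_l\|^2$.

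**Target Matrices.** For $1\le i\le m$, define $N_i=A+R_i$, where
$$A=c\alpha\sum_{l=0}^mv_lv_l^T+\chi\sum_{a=m+1}^{r-1}\mathbf 1_{S_a}\mathbf 1_{S_a}^T,$$
$$R_i=\alpha\Big((y'_0+y'_i)(y'_0+y'_i)^T-c\sum_{l=0}^my'_l\,y_l'^{\,T}\Big).$$

**Lemma 6.2.** *The matrix $A\succeq0$ has rank $r$, and $\sigma_r(A)\sim(1-2\eta)\tau\theta$. Moreover $R_iA=0$. In Cases I and II, $\|R_i\|\le(1+\gamma+o(1))\tau_0\theta$. In Case III, $R_i\preceq0$.*

*Proof.* The decoys $\mathbf 1_{S_a}$, $a>m$, have eigenvalue $2p\chi$. Each $v_l$ has eigenvalue at least $c\alpha k^2\cdot2hp>2p$. Orthogonality gives the rank and $R_iA=0$.

For $c=1$, we have
$$R_i=\alpha\Big(y'_0y_i'^{\,T}+y'_iy_0'^{\,T}-\sum_{l\ne0,i}y'_ly_l'^{\,T}\Big).$$
Its norm is at most $(1+\gamma+o(1))\theta\max(\nu\sqrt{1-\nu^2},\,1-\nu^2)$. In Case I the maximum equals $\tau_0$. In Case III we have $y'_0=0$, so $R_i\preceq0$. In Case II, the nonzero eigenvalues of $R_i$ have the form $\pm\alpha\|y'_l\|^2/2$. ∎

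**Lemma 6.3.** *Suppose that $x=\bar x_i$. W.h.p., the adversary can achieve $[M'']_r=A$ in Cases I and II, and $[M'']_r^+=A$ in Case III, within its budget.*

*Proof.* Take as cells the two halves of each $S_a$, the remaining items of each pattern, and the set of unlabelled items. Then $N_i$ is constant on blocks, and its entries are multiples of $2/p$. It vanishes on the unlabelled cell, which has even size. The size of every other cell is a multiple of $p$. So each $N_i\mathbf 1_C$ has even integer entries.

Expanding the definition gives
$$N_i=\alpha x_ix_i^T+\chi\sum_{a>m}\mathbf 1_{S_a}\mathbf 1_{S_a}^T+\Gamma.$$
The matrix $\Gamma$ consists of $O(1)$ terms of two kinds, with $l,l'\le m$:

* terms $\mathbf 1_{S_l}y_{l'}^T$ and their transposes, with coefficients $O(\alpha k)=O(\sqrt\epsilon)$;
* terms $\mathbf 1_{S_l}\mathbf 1_{S_{l'}}^T$, with coefficients of modulus at most $\alpha k^2(1+\gamma^2+o(1))<2/3$.

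Hence all entries of $N_i$ have modulus at most $1-\eta$. By (2),
$$\|\Gamma\|_1=O(\sqrt\epsilon\,\theta n)=o(r\theta^2),\qquad\|\alpha x_ix_i^T-2\epsilon M\|_1=O(n^2/\theta+\epsilon^{3/2}n^2)=o(r\theta^2).$$

Apply Proposition 5.3 with $N=\bar N=N_i$. The number of flips is
$$\tfrac12r\chi(2p)^2+o(r\theta^2)=(1-2\eta+o(1))B.$$
Vectors in the range of $A$ are constant on cells and are annihilated by $R_i$. So $M''$ agrees with $A$ on that range. Finally, $M''-A$ is within $o(\theta)$ of $R_i$ in norm. By Weyl's inequality, Lemma 6.2 and (6), the relevant hypothesis of Lemma 3.1 holds. ∎

*Proof of Theorem 6.1.* The adversary draws $I\in[m]$ uniformly. It then draws a uniform permutation $\pi$ among those that carry $\bar x_I$ to $x$, and applies Lemma 6.3 to the construction relabelled by $\pi$.

Since $x$ is uniform and all candidates are balanced, $\pi$ is uniform and independent of $I$. W.h.p., the input of the algorithm is the relabelled matrix $A$, which depends only on $\pi$. Averaging over $I$ for fixed $\pi$ bounds the expected overlap by
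$$\Big\|\frac1{mn}\sum_{i=1}^m\bar x_i\bar x_i^T\Big\|+o(1)\le\nu^2+\frac1m+o(1).$$
Here we used $\langle\bar x_i,\bar x_j\rangle=(\nu^2+o(1))n$ for $i\ne j$. Take $m$ large and, in Case I, take $\nu^2$ close to $\rho(\beta)$. ∎

## 7 Erasing the Leading Eigenpairs

**Theorem 7.1.** *Assume (1) with $\beta>2$. Suppose that $r\le n^{1/5}$ or $\epsilon=\omega((\log n/n)^{1/3})$. There are an adversary and a random matrix $A^*$, independent of $x$, such that w.h.p.*
$$[M'']_r=[M'']_r^+=A^*.$$

Fix $\eta\in(0,1/8)$ with $1+4\eta<\tau$. Choose even integers $s\sim(1+4\eta)\theta$ and $\mu\sim(1-2\eta)s$. For large $n$,
$$\mu\ge(1+\eta)\theta,\qquad r\mu s/2\le(1-\eta)B. \tag{7}$$
Until the last paragraph of the proof, we assume $r\le n^{1/5}$.

### 7.1 Proof Strategy

The adversary can afford only $o(\psi^2)$ corrective flips per row and eigenvector, on average. For small $\epsilon$, this is too few to cancel the noise along a prescribed vector.

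Instead, the adversary samples a copy of the noise with the signal removed, and computes the vectors it will plant from that copy. These vectors already absorb the noise, and they are independent of $x$. What remains to be corrected is the sparse set of entries that carry the signal.

To make the correction exact, we give the planted vectors coordinates of many different sizes. These act as digits, so a constant number of flips removes the fractional part of a row's error. The rows that hold the digits must then be corrected too, which leads to a symmetric system of integer equations.

### 7.2 Digits

Let $b=\lceil n^{1/100}\rceil$ and $L=b^{100}\ge n$. List the numbers $db^e$, with $1\le d<b$ and $0\le e<100$, together with $L$, as
$$1=w_1<\dots<w_m=L.$$
Then $m=O(n^{0.01})$. For an integer $g$, the base-$b$ expansion gives a vector $\operatorname{dig}(g)\in\mathbb Z^m$ with $\langle\operatorname{dig}(g),w\rangle=g$. Its last coordinate is $\lfloor g/L\rfloor$. At most $100$ of its other coordinates equal $1$, and the rest are $0$.

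Fix disjoint sets $S_1,\dots,S_r$. Each $S_a$ consists of cells $C_{a,1},\dots,C_{a,m}$, of sizes
$$q_1=\dots=q_{m-1}=q:=\lceil\theta n^{-0.02}\rceil,\qquad q_m=s.$$
Let $v_a$ equal $w_t/L$ on $C_{a,t}$ and vanish outside $S_a$. Since $mq=o(s)$, each of $|S_a|$, $\|v_a\|_1$ and $\|v_a\|^2$ is asymptotic to $s$. Note also that $q\ge n^{0.48}$.

**Lemma 7.2.** *Let $\xi\ge n^{-0.22}$. Let $g\in\mathbb Z^{S_a}$ and $g'\in\mathbb Z^{S_{a'}}$ have entries $O(\xi\theta L)$ and satisfy $\langle v_a,g\rangle=\langle v_{a'},g'\rangle$. There are vectors $c_j\in\mathbb Z^m$ for $j\in S_a$, and $c'_j\in\mathbb Z^m$ for $j\in S_{a'}$, whose $t$-th coordinates are $O(\xi q_t)$, such that*
$$\langle c_j,w\rangle=g_j,\qquad\langle c'_j,w\rangle=g'_j,\qquad\sum_{j\in C_{a,t}}c_j(t')=\sum_{j\in C_{a',t'}}c'_j(t)\quad\text{for all }t,t'.$$
*If $a=a'$ and $g=g'$, one can take $c_j=c'_j$.*

*Proof.* Each $w_t$ with $t\ge2$ is a sum $w_{t'}+w_{t''}$ of two smaller weights. Put $k_t=e_t-e_{t'}-e_{t''}$. Eliminating coordinates from the last one downwards shows that $k_2,\dots,k_m$ form a basis both of $w^\perp$ and of the lattice $w^\perp\cap\mathbb Z^m$.

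We first choose the totals of the blocks. Let $\gamma_t=\sum_{j\in C_{a,t}}g_j$, define $\gamma'$ likewise, and put $\kappa=\langle\gamma,w\rangle=\langle\gamma',w\rangle$. Whenever $\langle p,w\rangle=1$, the matrix
$$T(p)=\gamma p^T+p\gamma'^{\,T}-\kappa pp^T$$
solves $Tw=\gamma$ and $T^Tw=\gamma'$. The solution $T(e_1)$ is integral, while $T(e_m/L)$ has $(t,t')$ entry $O(\xi q_tq_{t'})$.

The difference $T(e_m/L)-T(e_1)$ annihilates $w$ on both sides, so it equals $\sum\alpha_{tt'}k_tk_{t'}^T$ for unique reals $\alpha_{tt'}$. Set
$$T=T(e_1)+\sum\lfloor\alpha_{tt'}\rfloor k_tk_{t'}^T.$$
This is an integral solution, entrywise within $O(m^2)$ of $T(e_m/L)$. Since $m^2=O(\xi q)$, we get $T_{tt'}=O(\xi q_tq_{t'})$. If $\gamma=\gamma'$, then $T$ is symmetric.

We next divide row $t$ of $T$ among the members of $C_{a,t}$. The vector
$$f=T_{t,\cdot}-\sum_{j\in C_{a,t}}\operatorname{dig}(g_j)$$
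lies in the lattice, so $f=\sum_un_uk_u$ with integers $n_u$. Split each $n_u$ into $q_t$ integers $n_{u,j}$ that differ by at most one. Put
$$c_j=\operatorname{dig}(g_j)+\sum_un_{u,j}k_u.$$
These vectors sum to $T_{t,\cdot}$ and satisfy $\langle c_j,w\rangle=g_j$. Each is entrywise within $O(m)$ of $\operatorname{dig}(g_j)+f/q_t$, which gives the size bound. Obtain the vectors $c'_j$ from the columns of $T$ by the same rule. ∎

### 7.3 Eigenvectors Computed from Pure Noise

The matrix $M'$ can be generated as follows. Draw a uniform symmetric sign matrix $Z$, independent of $x$. Then overwrite each entry on or above the diagonal by $x_ix_j$, independently with probability $2\epsilon$. The adversary samples $Z$ from its conditional law given $(x,M')$, which reproduces this joint distribution.

Let $S=\bigcup_aS_a$ and $J=[n]\setminus S$. Put $H=(\mu I-Z_{JJ})^{-1}$ if $\|Z_{JJ}\|\le\mu/2$, which holds w.h.p., and put $H=0$ otherwise. In both cases $\|H\|\le2/\mu$. A submatrix applied to a vector is understood to act on the corresponding coordinates.

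Define $u_a$ to equal $v_a$ on $S$. On $J$, let it be a vector of multiples of $1/L$ that is entrywise within $2/L$ of
$$y_a=HZ_{JS}v_a.$$
We use a fixed rounding rule that makes $\sum_iLu_a(i)$ even. The vectors $u_1,\dots,u_r$ are linearly independent and depend only on $Z$.

For a symmetric sign matrix $Y$, define the *defect*
$$G_a(Y)=\mu u_a-Yu_a.$$
Our parity choices ensure that $\frac L2G_a(Y)$ is always an integer vector.

**Lemma 7.3.** *W.h.p., the following hold for all $a$.*

*(i) For $i\in J$, $|u_a(i)|=O(\sqrt{\log n/\theta})$.*

*(ii) For $j\in S$, $|(Z_{SJ}u_a)_j|=O(\sqrt{\theta\log n})$, with an additional term $O(\theta/\psi^2)$ if $j\in S_a$.*

*(iii) For $i\in J$, $|G_a(M')_i|=O(\psi\log n)$. Moreover, $\sum_a\sum_{i\in J}|G_a(M')_i|=o(r\theta^2)$.*

*Proof.* (i) Given $Z_{JJ}$, the coordinate $y_a(i)$ is a linear form in the independent signs $Z_{JS}$. Its coefficient vector has norm at most $\|H\|\|v_a\|=O(\theta^{-1/2})$. Apply Hoeffding's inequality and a union bound.

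(ii) Let $z_j$ be column $j$ of $Z_{JS}$. Up to a rounding error of $O(1)$, the quantity equals
$$v_a(j)\,z_j^THz_j+\sum_{j'\ne j}v_a(j')\,z_j^THz_{j'}.$$
The first term is $O(n/\theta)=O(\theta/\psi^2)$, and it vanishes unless $j\in S_a$. Given $Z_{JJ}$ and $z_j$, the second term is a linear form in independent signs. Its coefficient norm is at most $\|Hz_j\|\|v_a\|=O(\sqrt{n/\theta})=O(\sqrt\theta)$, so Hoeffding's inequality applies again.

(iii) W.h.p. $\|y_a\|=O(\sqrt{n/\theta})$, so $\|u_a\|^2=O(\theta)$. By the definition of $y_a$, we have $(Zu_a)_i=\mu u_a(i)+O(1)$ for $i\in J$. Hence
$$G_a(M')_i=-((M'-Z)u_a)_i+O(1).$$
Condition on $Z$ and $x$ satisfying these bounds, part (i), and (3) for every $u_a$. The conditional mean of $((M'-Z)u_a)_i$ is
$$2\epsilon\big(x_i\langle x,u_a\rangle-(Zu_a)_i\big)=O(\epsilon\sqrt{\theta\log n}).$$
Since $\epsilon\theta=\psi^2/2$, this is both $O(\psi\sqrt{\log n})$ and $o(\psi^2)$.

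The deviation from the mean is a sum of independent bounded terms, with variance $O(\epsilon\|u_a\|^2)=O(\psi^2)$. Bernstein's inequality gives the uniform bound. The conditional expectation of each $|G_a(M')_i|$ is $o(\psi^2)$, uniformly in $a$ and $i$. As $n\psi^2=\theta^2$, Markov's inequality gives the bound on the sum. ∎

### 7.4 The Adversary

*Proof of Theorem 7.1.* The adversary makes all the defects vanish in three steps.

**Step 1: Planting.** Let $A=\mu\sum_av_av_a^T/\|v_a\|^2$. Its entries lie in $[0,1-2\eta+o(1)]$. Apply Lemma 5.1 with $N=2\epsilon M+A$, and call the result $Y$. This takes $(1+o(1))r\mu s/2$ flips, all inside $S\times S$.

W.h.p. $\|Y-N\|=O(\sqrt n)$. By Hoeffding's inequality and (3), the following also hold w.h.p.:

* The average of any row of $Y$ over any cell $C_{a,t}$ is within $O(\sqrt{\log n/q})=o(n^{-0.22})$ of the corresponding entry of $A$.
* For all $a$ and all $j\in S$, we have $|\mu v_a(j)-(Y_{SS}v_a)_j|=O(\sqrt{\theta\log n})$.

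In particular, in every row $i\in J$, each sign occupies at least a third of each cell.

**Step 2: The Rows in $J$.** For each $i\in J$ and each $a$, compute $c=\operatorname{dig}\big(\frac L2G_a(M')_i\big)$. For each $t$, flip $|c_t|$ entries of sign $-\operatorname{sgn}(c_t)$ in $\{i\}\times C_{a,t}$, together with their mirror images. Choose these sets of entries uniformly and independently. Enough entries are available by Lemma 7.3(iii).

These flips add $2\langle c,w\rangle/L=G_a(M')_i$ to $(Yu_a)_i$. They do not affect $(Yu_{a'})_i$ for $a'\ne a$, because $u_{a'}$ vanishes on $S_a$. So all defects of the resulting matrix $Y'$ vanish on $J$.

By Lemma 7.3(iii), this step takes $o(r\theta^2)+O(rn)=o(r\theta^2)$ flips, with $O(r\psi\log n)$ in each row of $J$. The expected number of flips in a column of $S$ is at most
$$\max\{3n/q,\ O(n\psi\log n/s)\}=o(n^{0.52}).$$
By Chernoff's bound, w.h.p. no such column receives more than $n^{0.52}$ flips. Schur's test, applied to the block $J\times S$, gives
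$$\|Y'-Y\|^2=O(r\psi n^{0.52}\log n)=o(\theta^2).$$

**Step 3: The Rows in $S$.** W.h.p., each row of $Y'_{SJ}$ differs from the same row of $Z_{SJ}$ in $O(\theta+n^{0.52})=O(\theta n^{0.02})$ positions. By Lemma 7.3(i), these positions contribute $O(n^{0.02}\sqrt{\theta\log n})=o(\theta n^{-0.22})$ to any defect. Together with Step 1 and Lemma 7.3(ii), this gives, for $j\in S_a$,
$$|G_{a'}(Y')_j|=O(\xi_{aa'}\theta),\qquad\xi_{aa'}=\begin{cases}n^{-0.22}&\text{if }a\ne a',\\ n^{-0.22}+\psi^{-2}&\text{if }a=a'.\end{cases}$$

Since $Y'$ is symmetric, $\langle u_a,G_{a'}(Y')\rangle=\langle u_{a'},G_a(Y')\rangle$. The defects vanish on $J$, so this identity is exactly the hypothesis of Lemma 7.2 for
$$g=\tfrac L2G_{a'}(Y')|_{S_a},\qquad g'=\tfrac L2G_a(Y')|_{S_{a'}}.$$
Apply that lemma to each pair $a\le a'$, and set
$$d(j,C_{a',t})=(Y'\mathbf 1_{C_{a',t}})_j+2c_j(t)\quad(j\in S_a),$$
$$d(j,C_{a,t})=(Y'\mathbf 1_{C_{a,t}})_j+2c'_j(t)\quad(j\in S_{a'}).$$

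These targets have the correct parities and consistent totals. Hence Lemma 5.2 applies to $Y'_{SS}=Y_{SS}$, with $\nu$ equal to the entry of $A$ on each block, and with $\xi=O(\xi_{aa'})=o(1)$. Replace $Y'_{SS}$ by its output, and call the resulting matrix $M''$.

For $j\in S_a$, this adds $2\langle c_j,w\rangle/L=G_{a'}(Y')_j$ to $(Y'u_{a'})_j$, and likewise for $c'_j$. The rows in $J$ do not change. Therefore
$$M''u_a=\mu u_a\qquad\text{for all }a.$$
The number of flips in each row of $S$ is
$$O\big(\theta(rn^{-0.22}+\psi^{-2})+rm\big)=o(\theta).$$
So this step takes $o(r\theta^2)$ flips and changes the matrix by $o(\theta)$ in norm.

**Conclusion.** By (7), the total number of flips is within budget. We have $\|M''-N\|=o(\theta)$, and $A$ has rank $r$. Thus
$$\sigma_{r+1}(M'')\le\|M''-A\|\le(1+o(1))\theta<\mu.$$
Let $A^*$ be $\mu$ times the orthogonal projection onto the span of $u_1,\dots,u_r$. It is a function of $Z$, and so it is independent of $x$. Lemma 3.1 gives $[M'']_r=[M'']_r^+=A^*$.

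**The Case $r>n^{1/5}$.** Here $\epsilon=\omega((\log n/n)^{1/3})$, so $\epsilon^{-1/2}\le n^{1/6}$ and (2) holds. Take fixed disjoint sets $S_1,\dots,S_r$ of size $s$ as cells, together with the complement of their union. Put
$$A^*=\frac\mu s\sum_a\mathbf 1_{S_a}\mathbf 1_{S_a}^T.$$
By (3), Proposition 5.3 applies w.h.p. with $N=2\epsilon M+A^*$ and $\bar N=A^*$. It uses $r\mu s/2+o(r\theta^2)\le B$ flips. The resulting $M''$ agrees with $A^*$ on the range of $A^*$, and again $\sigma_{r+1}(M'')\le(1+o(1))\theta<\mu$. Lemma 3.1 completes the proof. ∎

### 7.5 Going Beyond These Regimes

Theorem 7.1 does not cover $r>n^{1/5}$ when $\epsilon=O((\log n/n)^{1/3})$. The exact overlap is open outside regime (2), and we have not settled the critical values $\beta=1/2$ and $\beta=2$.

Some growth condition on $r$ is necessary in Theorem 6.1. The threshold for constant overlap is $\beta=2$ for every fixed $r$, whereas it is $\beta=1/2$ under (2). We do not know at which rate of growth of $r$ it moves from one value to the other.
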